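# Improved rounding guarantees for the gap relaxation of $(2+p)$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and van Maaren considered formulae with a fraction $p$ of 3-clauses and a fraction $1-p$ of 2-clauses whose semidefinite gap relaxation is feasible. They rounded a feasible solution to an assignment satisfying a fraction $\max\{1-p,\,0.7066p+0.91226(1-p)\}$ of the clauses in expectation. Under the same hypothesis we obtain a strictly larger fraction for every $p>1/13$, and more than $0.846$ for every $p$. We also bound what any rounding scheme can guarantee under this hypothesis, allowing repeated clauses. Our guarantee is within $0.05$ of the best possible for every $p$, the value $1-p$ is best possible for $p\le1/22$, and $7/8$ is unattainable at $p=7/8$. As $p\to1$, the best possible gain over a random assignment is asymptotic to $(1-p)/(8\ln\frac1{1-p})$.

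**Keywords:** approximation algorithms, satisfiability, semidefinite programming, randomized rounding, integrality gap

## 1. Introduction

The gap relaxation of de Klerk, van Maaren and Warners [7] replaces each clause of a formula by a single linear constraint on a positive semidefinite matrix. Infeasibility proves that the formula is unsatisfiable. De Klerk and van Maaren [6] studied what can be concluded from feasibility. Their theorem 6.1 states that, for a $(2+p)$-SAT formula with a feasible gap relaxation, deterministic or hyperplane rounding satisfies an expected fraction of at least

$$\max\{1-p,\ 0.7066p+0.91226(1-p)\}\tag{1}$$

of the clauses. We know of no later improvement under this hypothesis, apart from the option of a random assignment, which gives $3/4+p/8$. Even with that option the guarantee drops below $0.812$. For subsequent work on the gap relaxation and its strengthenings, see [1,19].

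More is known for stronger relaxations. Karloff and Zwick [14] use three constraints per 3-clause and obtain the ratio $7/8$ for MAX-3-SAT, with a computer-assisted analysis completed in [22]. This ratio is optimal unless P = NP [13]. When their relaxation gives every clause the value one, hyperplane rounding satisfies a fraction $7p/8+0.91226(1-p)$. Further rounding procedures were studied numerically in [12]. For MAX-2-SAT the optimal ratio is about $0.940$ under the Unique Games Conjecture [4,16], and a recent result [3] rules out $7/8$ for clauses of length up to five under the same conjecture. The algorithms in these papers rely on constraints that the gap relaxation omits.

We keep the hypothesis of [6] and prove the following.

- A feasible solution can be rounded so that 2-clauses and 3-clauses are satisfied with probabilities at least $(23/24,\,1/2)$, or $(15/16,\,2/3)$, or $(0.8461,\,0.8461)$, among other pairs. The resulting guarantee exceeds (1) for every $p>1/13$ (theorem 4.7).
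- No rounding scheme can improve this guarantee by $0.05$ at any $p$. We determine the best possible guarantee exactly for $p\le1/22$ and asymptotically for $p\to1$ (theorem 5.3).
- At $p=7/8$ there are formulae with a feasible gap relaxation in which every assignment satisfies less than a fraction $0.8717$ of the clauses. It was observed in [6] that the schemes analysed there fall short of $7/8$. We show that every scheme does.

For $1/13<p\le0.109$ our guarantee is also larger than both $1-p$ and the Karloff–Zwick guarantee above, although our hypothesis is weaker. From $p=0.11$ onwards their bound is at least as good when its hypothesis holds. Our upper bounds concern feasibility of the gap relaxation, and are not hardness results for satisfiable formulae.

The rounding schemes build on familiar ideas. Stretching along the truth vector is an instance of the rotations of Feige and Goemans [8], and is related to the skewed hyperplanes of [17]. Outward rotations are taken from Zwick [21], and we analyse them through moment functions as in [2]. Truncated linear rounding comes from [5,9]. Our Gaussian formulae adapt a construction of Khot and O'Donnell [15], discretized as in [10]. The main new step is an estimate of a fourth moment by pairwise moments, which identifies the exact worst case of every outward rotation on a 3-clause. The only numerical work needed is the evaluation of standard functions at a few points.

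### Outline

Section 2 recalls the relaxation and section 3 describes the rounding schemes. Their guarantees are derived in section 4. In section 5 we construct formulae that limit all rounding schemes.

## 2. The gap relaxation in vector form

A $(2+p)$-SAT formula is a finite list of clauses, possibly with repetitions, of which a fraction $p$ have three literals and the rest have two. The literals in a clause involve distinct variables. Throughout, $p\in[0,1]$ is rational.

A feasible solution of the gap relaxation consists of a unit truth vector $v_0$ and a unit vector for each literal, with opposite vectors for opposite literals, subject to one constraint per clause. Let $v_1,v_2,\dots$ be the vectors of the literals of a clause, and put

$$y_i=v_0\cdot v_i,\qquad X_{ij}=v_i\cdot v_j,\qquad w_i=v_i-y_iv_0.$$

The constraint for a 2-clause is

$$(v_0-v_1)\cdot(v_0-v_2)=0,\quad\text{that is,}\quad X_{12}-y_1-y_2=-1.\tag{2}$$

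The constraint for a 3-clause is

$$\|v_1+v_2+v_3-v_0\|\le2,\quad\text{that is,}\quad \sum_{i<j}X_{ij}-\sum_iy_i\le0.\tag{3}$$

**Definition 2.1.** Let $G(p)$ be the infimum, over all $(2+p)$-SAT formulae with a feasible gap relaxation, of the largest fraction of clauses that can be satisfied simultaneously.

Thus $G(p)$ is the best guarantee that any rounding scheme could have, whatever its running time. Disjoint unions of formulae preserve feasibility, so $G$ is convex.

## 3. Rounding procedures

Each procedure takes a feasible solution as input and uses polynomially many real operations. Below, $g$ is a standard Gaussian vector.

### 3.1. Deterministic rounding

If the gap relaxation is feasible, all the 2-clauses can be satisfied simultaneously in polynomial time [7]. This gives the fraction $1-p$.

### 3.2. Stretched hyperplanes

Fix $\alpha\ge1$ and put $z_i=\alpha y_iv_0+w_i$. Literal $i$ is made true when $g\cdot z_i$ and $g\cdot v_0$ have the same sign.

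Write $n_i=\|z_i\|=\sqrt{1+(\alpha^2-1)y_i^2}$. Let $\theta_i$ be the angle between $z_i$ and $v_0$, and $\theta_{ij}$ the angle between $z_i$ and $z_j$. A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$ [11]. Hence

$$\Pr[i\text{ false}]=\frac{\theta_i}{\pi},\qquad \Pr[i,j\text{ false}]=\frac{\theta_i+\theta_j-\theta_{ij}}{2\pi},\qquad \Pr[1,2,3\text{ agree}]=1-\frac{\Theta}{2\pi},\tag{4}$$

where $\Theta=\theta_{12}+\theta_{13}+\theta_{23}$.

### 3.3. Outward rotations

Fix $c\in[0,1)$. For the truth vector and for each variable, let

$$Z_i=\sqrt c\,g\cdot v_i+\sqrt{1-c}\,\xi_i,$$

where the $\xi_i$ are independent standard Gaussians. Variable $i$ is made true when $Z_iZ_0>0$. For $c=0$ this is a random assignment.

### 3.4. Truncated linear rounding

Fix $0<\tau\le1/4$ and put $\sigma^2=\tau/(1-3\tau)$. Choose one of the following three rules and use it for all variables:

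$$t_i=\sigma\,g\cdot w_i,\qquad t_i=y_i/2,\qquad t_i=-y_i.$$

The rules are chosen with probabilities $1-3\tau$, $8\tau/3$ and $\tau/3$ respectively. Let $\bar t_i$ be the point of $[-1,1]$ nearest to $t_i$. The variables are then made true independently, with probabilities $(1+\bar t_i)/2$. We use this scheme only in section 5.3.

## 4. Approximation guarantees for the rounding schemes

### 4.1. Stretched hyperplanes for 2-clauses

**Lemma 4.1.** *Under (2), a 2-clause is violated with probability at most $1/16$ if $\alpha=\sqrt3$, and at most $1/24$ if $\alpha=3$.*

*Proof.* Let $\omega=\pi/8$ in the first case and $\omega=\pi/12$ in the second. By (4), we must show that $\theta_{12}\ge\theta_1+\theta_2-\omega$. We may assume $\theta_1+\theta_2>\omega$.

Write $y_i=\cos\varphi_i$ with $\varphi_i\in[0,\pi]$. By (2) we have $y_1+y_2\ge0$, so $\varphi_1+\varphi_2\le\pi$ and $\theta_1+\theta_2\le\pi$. If $\varphi_1+\varphi_2\le\pi/6$, then

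$$\theta_1+\theta_2\le\frac{\tan\varphi_1+\tan\varphi_2}{\alpha}\le\frac{\tan(\pi/6)}{\alpha}<\omega,$$

contrary to our assumption. Therefore $C=\cos\frac{\varphi_1+\varphi_2}2$ lies in $[0,\cos\frac\pi{12}]$.

It suffices to prove that $\Delta=n_1n_2[\cos(\theta_1+\theta_2-\omega)-\cos\theta_{12}]$ is nonnegative. Put $\kappa=1-\cos\omega$. Since $n_1n_2\cos\theta_{12}=X_{12}+(\alpha^2-1)y_1y_2$, equation (2) gives

$$\Delta=(1-\alpha^2\kappa)y_1y_2-(1-\kappa)\sin\varphi_1\sin\varphi_2+\alpha\sin\omega\,\sin(\varphi_1+\varphi_2)+1-y_1-y_2.$$

With $D=\cos\frac{\varphi_1-\varphi_2}2\in[0,1]$ we have

$$y_1y_2=C^2+D^2-1,\qquad \sin\varphi_1\sin\varphi_2=D^2-C^2,\qquad y_1+y_2=2CD.$$

The terms of $\Delta$ involving $D$ are $-(\alpha^2-1)\kappa D^2-2CD$, so we may take $D=1$. Then $\Delta=\kappa>0$ if $C=0$. Otherwise $\Delta=C(h(C)-2)$, where

$$h(C)=AC+\frac\kappa C+B\sqrt{1-C^2},\qquad A=2-(\alpha^2+1)\kappa,\quad B=2\alpha\sin\omega.$$

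We use the following constants, with computed values rounded.

| $\alpha$ | $\kappa$ | $A$ | $B$ | $C_0$ | $\mu$ | $B+2\sqrt{\kappa(A-\mu B)}$ | $h'(C_0)$ | $h(\cos\frac\pi{12})$ |
|---|---|---|---|---|---|---|---|---|
| $\sqrt3$ | 0.076120 | 1.69552 | 1.32565 | 1/4 | 0.128 | 2.007 | 0.14 | 2.06 |
| $3$ | 0.034074 | 1.65926 | 1.55291 | 1/5 | 0.102 | 2.005 | 0.49 | 2.04 |

On $(0,C_0]$, concavity gives $\sqrt{1-C^2}\ge1-\mu C$. Hence $h(C)\ge B+2\sqrt{\kappa(A-\mu B)}>2$ there. The derivative $h'$ is concave and $h'(C_0)>0$, so the minimum of $h$ on $[C_0,\cos\frac\pi{12}]$ is at an endpoint. Both endpoint values exceed $2$. ∎

### 4.2. Stretched hyperplanes for 3-clauses

Put $s=y_1+y_2+y_3$. Constraint (3) gives $s\ge-1$ and $\|\sum v_i\|^2\le3+2s$. Consequently

$$\Big\|\sum z_i\Big\|^2\le3+2s+(\alpha^2-1)s^2.\tag{5}$$

A large probability of violation forces the $z_i$ to be close together, and we show that this contradicts (5).

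**Lemma 4.2.** *Under (3), a 3-clause is violated with probability at most $1/3$ if $\alpha=\sqrt3$, and at most $1/2$ if $\alpha=3$.*

*Proof.* Let $\alpha=\sqrt3$, and suppose that the probability exceeds $1/3$. By (4), $\Theta<4\pi/3$. The triangle inequality gives $\theta_{ij}\le\Theta/2<2\pi/3$.

Put $e_i=z_i/n_i$ and $e=\sum e_i$. Then $e_i\cdot e\ge0$ for each $i$. Since $n_i\ge1$, we get $(\sum z_i)\cdot e\ge\|e\|^2$, and so $\|\sum z_i\|\ge\|e\|$.

On $[0,2\pi/3]$ we have $\cos\theta\ge1-9\theta/(4\pi)$. Indeed, the difference vanishes at both ends, is concave up to $\pi/2$, and decreases afterwards. Thus $\|e\|^2\ge9-9\Theta/(2\pi)$, and (5) gives

$$2s+2s^2\ge6-\frac{9\Theta}{2\pi}>0.\tag{6}$$

As $s\ge-1$, it follows that $s>0$.

Next put $\psi_i=\pi/2-\theta_i$. By (4), $\theta_{ij}<\theta_i+\theta_j-2\pi/3$ for each pair. Summing gives $\Theta<\pi-2\sum\psi_i$, and so, by (6),

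$$2s+2s^2>\frac32+\frac9\pi\sum\psi_i.\tag{7}$$

Also $\theta_i>\pi/3$ by (4), which means $y_i<1/\sqrt{10}$. Hence $s<1$. Since $s>0$, the absolute values of the negative $y_i$ sum to less than $2/\sqrt{10}$. These bounds give

$$\psi_i\ge\sin\psi_i=\frac{\sqrt3\,y_i}{\sqrt{1+2y_i^2}}\ge\sqrt{5/2}\;y_i\qquad\text{if }y_i\ge0,$$

$$\psi_i\ge\tan\psi_i=\frac{\sqrt3\,y_i}{\sqrt{1-y_i^2}}\ge\sqrt5\,y_i\qquad\text{if }y_i<0.$$

Therefore $\sum\psi_i\ge\sqrt{5/2}\,s-(\sqrt2-1)$. The right side of (7) then exceeds $4s$, while the left side is less than $4s$. This is a contradiction.

Now let $\alpha=3$, and suppose that the probability exceeds $1/2$. By (4), every $y_i$ is negative and $\Theta<\pi$. By the triangle inequality we can write $\theta_{ij}=\frac\pi2(r_i+r_j)$ with $r_i\ge0$ and $\sum r_i<1$. Then $\cos\theta_{ij}\ge1-r_i-r_j$. With $\{i,j,k\}=\{1,2,3\}$, we obtain

$$\Big\|\sum z_i\Big\|^2\ge\Big(\sum n_i\Big)^2-2\sum_kr_kn_k(n_i+n_j)>\min_k\big[(n_i+n_j)^2+n_k^2\big].$$

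Minkowski's inequality gives $(n_i+n_j)^2\ge4+8(y_i+y_j)^2$, and $n_k^2=1+8y_k^2$. So the minimum is at least $5+4s^2$. Comparing with (5) yields $(2s-1)(s+1)>0$, which is impossible for $-1\le s<0$. ∎

### 4.3. Outward rotations for 2-clauses

Put $u_0=-v_0$, $u_i=v_i$ for $i\ge1$, and $\rho_{ij}=u_i\cdot u_j$. Attach to each $u_i$ the corresponding Gaussian of section 3.3, with its sign changed for $u_0$ and for negated variables. A clause is violated exactly when these Gaussians all have the same sign. Constraints (2) and (3) become $\sum_{i<j}\rho_{ij}=-1$ and $\sum_{i<j}\rho_{ij}\le0$ respectively.

Given $g$, the signs are independent, with means $x_i=f(g\cdot u_i)$ for an odd function $f$. For $i\ne j$ we have

$$\mathbb E[x_ix_j]=F(\rho_{ij}),\qquad F(\rho)=\frac2\pi\arcsin(c\rho).$$

The power series of $F$ has only odd powers, with nonnegative coefficients.

**Lemma 4.3.** *Let all $t_i$ lie in $[-1,1]$.*

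*(i) If $t_1+t_2+t_3=1$, then $\sum F(t_i)\ge3F(1/3)$.*

*(ii) If $t_1+\dots+t_6=0$, then $\sum F(t_i)\le2F(1)-4F(1/2)$.*

*Proof.* Both statements are equalities for the function $t$. It suffices to prove them for $t^n$ with $n\ge3$ odd.

(i) If all $t_i\ge0$, use convexity. Otherwise exactly one is negative, say $-x$, and

$$\sum t_i^n\ge2\Big(\frac{1+x}2\Big)^n-x^n\ge\Big(\frac{1+x}2\Big)^n\ge2^{-n}\ge3^{1-n}.$$

(ii) Let $S\le3$ be the sum of the positive $t_i$. We need the bound $2-4\cdot2^{-n}$, which is clear for $S\le1$.

If $1<S\le2$, at most four entries are negative, so $\sum t_i^n\le S-4(S/4)^n$. This expression increases with $S$ on $[0,2]$, and it equals the required bound at $S=2$.

If $S>2$, there are three entries of each sign. Since $S-2\le S/3$, convexity gives

$$\sum t_i^n\le2+(S-2)^n-3(S/3)^n\le2-2(2/3)^n\le2-4\cdot2^{-n}.\qquad∎$$

A 2-clause is violated with probability $\frac14(1+\sum F(\rho_{ij}))$. Applying part (i) to the numbers $-\rho_{ij}$ shows that it is satisfied with probability at least

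$$a_2(c)=\frac34+\frac3{2\pi}\arcsin\frac c3.\tag{8}$$

### 4.4. Outward rotations for 3-clauses

A 3-clause is violated with probability

$$\frac18\Big(1+\sum_{i<j}F(\rho_{ij})+\mathbb E[x_0x_1x_2x_3]\Big).\tag{9}$$

The last term depends on six inner products. We will bound it using only two of them.

Define $H$ by $H(\rho_{ij})=\mathbb E[x_i^2x_j^2]$. The Hermite expansion of the even function $f^2$ shows that $H$ is a power series in $\rho^2$ with nonnegative coefficients. Moreover $H(0)=F(1)^2$.

The value $H(\rho)$ is the expected product of the signs of four Gaussians. They form two pairs, with correlation $c$ within each pair and $z=c\rho$ between the pairs. By Plackett's identity [18], the derivative of such an expectation with respect to one correlation $z$ is $\frac4{\pi^2}\arcsin(r)/\sqrt{1-z^2}$. Here $r$ is the correlation of the other two Gaussians, conditional on the two involved.

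Our covariance matrix has eigenvalues $1+c\pm2z$, $1-c$ and $1-c$. Inverting it gives

$$r(z)=\frac{(1-c)z}{1+c-2z^2}.$$

Four correlations are equal to $z$, so

$$H(\rho)=F(1)^2+\frac{16}{\pi^2}\int_0^{c\rho}k(z)\,dz,\qquad k(z)=\frac{\arcsin r(z)}{\sqrt{1-z^2}}.\tag{10}$$

We also record that

$$\frac{1-c}{1+c}\,z\le r(z)\le\frac z{1+2c}\qquad(0\le z\le c).\tag{11}$$

**Lemma 4.4.** $H(1)+H(0)-2H(1/2)\le F'(1/2)^2$.

*Proof.* By (10), the assertion is

$$\int_{c/2}^ck-\int_0^{c/2}k\le\frac{c^2}{4-c^2}.$$

By (11), the second integral is at least $c^2(1-c)/(8(1+c))$. For the first integral, use

$$\arcsin r\le\frac r{\sqrt{1-r^2}}\le\frac z{\sqrt{1+4c+3c^2}}\le\frac z{1+\sqrt3\,c}.$$

Concavity in $c^2$ gives $\sqrt{1-c^2/4}+\sqrt{1-c^2}\ge2-8c^2/7$. Hence

$$\int_{c/2}^ck\le\frac{3c^2/4}{(1+\sqrt3\,c)\big(\sqrt{1-c^2/4}+\sqrt{1-c^2}\big)}\le\frac{3c^2}{8\phi(c)},$$

where $\phi(c)=(1+\sqrt3\,c)(1-4c^2/7)$. It remains to check that

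$$\frac3{\phi(c)}\le\frac{1-c}{1+c}+\frac8{4-c^2}.$$

The function $\phi$ is concave, with $\phi(0)=1$ and $\phi(1/2)>3/2$. For $c\le1/2$ the left side is therefore at most $3/(1+c)$, while the right side is at least $(3+c)/(1+c)$.

The function $\phi(c)+3c^2/8$ is also concave, and exceeds $3/2$ at $c=1/2$ and $c=1$. For $c\ge1/2$ this gives $3/\phi(c)\le8/(4-c^2)$. ∎

**Lemma 4.5.** *If $a,b\in[-1,1]$ and $|a+b|\le1$, then*

$$H(a)+H(b)-(F(a)-F(b))^2\le2H(1/2).$$

*Proof.* By symmetry we may assume $a\ge|b|$. The claim is immediate if $a\le1/2$. So let $a>1/2$, in which case $-a\le b\le1-a$.

The derivative of the left side with respect to $b$ is $H'(b)+2(F(a)-F(b))F'(b)$. This is nonnegative for $b\ge0$. For $b<0$, equations (10) and (11) give

$$|H'(b)|\le4|F(b)|F'(b)\le2(F(a)-F(b))F'(b),$$

so the derivative is again nonnegative. We may therefore take $a=\frac12+d$ and $b=\frac12-d$, with $0<d\le\frac12$.

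The expression $H(\frac12+d)+H(\frac12-d)-2H(\frac12)$ is a power series in $d^2$ with nonnegative coefficients and no constant term. It is thus at most $4d^2$ times its value at $d=\frac12$. By lemma 4.4 it is at most $4d^2F'(\frac12)^2$. Finally, $F(a)-F(b)\ge2dF'(\frac12)$ because $F'$ is convex. ∎

**Proposition 4.6.** *Under (3), outward rotation with parameter $c\in[0,1)$ satisfies a 3-clause with probability at least*

$$a_3(c)=\frac78-\frac18\big(2F(1)-4F(1/2)+H(1/2)\big).$$

*Equality holds when $v_1=v_2$, $y_1=1/2$ and $v_3=-v_0$.*

*Proof.* By Slepian's inequality [20], the probability that a centred Gaussian vector with unit variances lies in the negative orthant is nondecreasing in each correlation. Replacing $(\rho_{ij})$ by a convex combination with the all-ones matrix therefore cannot decrease (9). So we may assume $\sum_{i<j}\rho_{ij}=0$.

The three sums $\rho_{01}+\rho_{23}$, $\rho_{02}+\rho_{13}$ and $\rho_{03}+\rho_{12}$ add up to zero. Since (9) is symmetric in the four vectors, we may assume that $M=\rho_{01}+\rho_{23}\le0$. Also

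$$0\le\|u_0+u_1-u_2-u_3\|^2=4+4M,$$

so $|M|\le1$. Put $U=x_0x_1$ and $V=x_2x_3$. Using $\mathbb E(U-V)^2\ge(\mathbb EU-\mathbb EV)^2$ and lemma 4.5, we get

$$2\,\mathbb E[UV]\le H(\rho_{01})+H(\rho_{23})-\big(F(\rho_{01})-F(\rho_{23})\big)^2\le2H(1/2).$$

Substituting this and lemma 4.3(ii) into (9) proves the bound.

In the stated configuration, $u_0=u_3$, $u_1=u_2$, and the other four inner products are $-1/2$. Both estimates are then equalities. ∎

### 4.5. Combining the rounding schemes

To evaluate $a_3(c)$, note that $k(z)/z$ is a power series in $z^2$ with nonnegative coefficients. The trapezoidal rule in the variable $z^2$ therefore overestimates the integral in (10), giving

$$H(1/2)\le F(1)^2+\frac{c^2(1-c)}{\pi^2(1+c)}+\frac{2c}{\pi^2}\,k(c/2).$$

For example, at $c=0.6$ we have $2F(1)-4F(1/2)<0.04344$ and $H(1/2)<0.18773$, so $a_3(0.6)>0.8461$. Table 1 collects the guarantees, with decimals rounded down.

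*Table 1. Lower bounds on the probability of satisfying a clause.*

| Scheme | 2-clauses ($q_2$) | 3-clauses ($q_3$) |
|---|---|---|
| deterministic | 1 | 0 |
| stretched, $\alpha=3$ | 23/24 | 1/2 |
| stretched, $\alpha=\sqrt3$ | 15/16 | 2/3 |
| outward, $c=0.9$ | 0.8954 | 0.7805 |
| outward, $c=0.8$ | 0.8788 | 0.8127 |
| outward, $c=0.7$ | 0.8624 | 0.8324 |
| outward, $c=0.6$ | 0.8461 | 0.8461 |
| outward, $c=0.3$ | 0.7978 | 0.8684 |
| outward, $c=0.15$ | 0.7738 | 0.8733 |
| outward, $c=0$ | 3/4 | 7/8 |

Let $L(p)$ be the maximum of $(1-p)q_2+pq_3$ over the rows of the table.

**Theorem 4.7.** *Given a feasible solution of the gap relaxation of a $(2+p)$-SAT formula, one of the schemes in table 1 satisfies an expected fraction of at least $L(p)$ of the clauses. In particular, the fraction is at least*

$$\max\Big\{1-p,\ \ \tfrac{23}{24}(1-p)+\tfrac12p,\ \ \tfrac{15}{16}(1-p)+\tfrac23p,\ \ 0.8461\Big\}.$$

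*This is strictly larger than (1) for every $p>1/13$.*

*Proof.* The guarantee follows from section 3.1, lemmas 4.1 and 4.2, equation (8) and proposition 4.6, by linearity of expectation.

The second term exceeds $1-p$ when $p>1/13$. The quantity $0.7066p+0.91226(1-p)$ is smaller than the third term for $p\le1/3$, and smaller than the fourth for $p\ge1/3$. ∎

## 5. Upper bounds for all rounding schemes

### 5.1. Two small unsatisfiable formulae

A short chain of implications can force a literal to be false even though its vector is far from $-v_0$.

**Lemma 5.1.** *Let $k\ge3$, $\gamma=\cos(\pi/k)$ and $b_k=(1-\gamma^k)/(1+\gamma^k)$. Suppose that a literal $\ell$ has vector $-b_kv_0+\sqrt{1-b_k^2}\,a$, where $a$ is a unit vector orthogonal to $v_0$. Then there are $k$ clauses of length two, in $\ell$ and new variables, which imply $\neg\ell$ and for which the vectors can be extended so that (2) holds.*

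*Proof.* Take the implications $\ell=\ell_0\to\ell_1\to\dots\to\ell_k=\neg\ell$. Let $a'$ be a unit vector orthogonal to $a$ and $v_0$, and put $t_j=(j-k/2)\ln(1/\gamma)$. Give $\ell_j$ the vector

$$u_j=\tanh(t_j)\,v_0+\operatorname{sech}(t_j)\Big(\cos\frac{j\pi}k\,a+\sin\frac{j\pi}k\,a'\Big).$$

Then $u_0$ is the given vector and $u_k=-u_0$. Moreover,

$$(v_0+u_j)\cdot(v_0-u_{j+1})=\operatorname{sech}(t_j)\operatorname{sech}(t_{j+1})\big(e^{t_j-t_{j+1}}-\gamma\big)=0,$$

which is (2) for the clause $\neg\ell_j\vee\ell_{j+1}$. ∎

Note also that an implication between two literals with the same vector satisfies (2).

For the first formula put $b=b_{10}$. Since $\cos^{10}(\pi/10)>0.605>3/5$, we have $b<1/4$. Take a clause $\ell\vee\ell'\vee\ell''$. Give $\ell$ and $\ell'$ the vector $-bv_0+\sqrt{1-b^2}\,a$, and give $\ell''$ the vector $-bv_0-\sqrt{1-b^2}\,a$. Constraint (3) reads $(1+3b)^2+1-b^2\le4$, which holds because $0<b<1/4$.

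Add the implication $\ell'\to\ell$, and force $\ell$ and $\ell''$ to be false using lemma 5.1. The result is unsatisfiable and has 22 clauses, one of which is a 3-clause. Hence

$$G(1/22)\le21/22.\tag{12}$$

For the second formula take $x\vee x'\vee\ell$ and $\neg x\vee\neg x'\vee\ell'$, together with $x\to x'$ and $x'\to x$. Give $x$ and $x'$ the vector $a$. Give $\ell$ and $\ell'$ the vectors $-\frac35v_0-\frac45a$ and $-\frac35v_0+\frac45a$. Both 3-clauses satisfy (3) with equality.

Since $b_4=3/5$, eight further 2-clauses force $\ell$ and $\ell'$ to be false. This unsatisfiable formula has 12 clauses, two of which are 3-clauses. Hence

$$G(1/6)\le11/12.\tag{13}$$

### 5.2. Gaussian formulae

Let $Z$ be a standard Gaussian and define $T(s)=\mathbb E(|Z|-s)_+^2$, where $x_+=\max\{x,0\}$.

**Lemma 5.2.** *Let $8/11<p<1$, $A=(11p-8)/32$ and $q=(11p-8)/(3p)$. Then*

$$G(p)\le\frac34+\frac p8+A\sup_{s>0}\frac{1-q-T(s)}{s^2}.$$

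*Proof.* Fix a small $\eta>0$. Let $g,g'$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $-\frac12-\eta$. Take $d$ so large that, with probability at least $1-\eta$, the cosine of their angle is within $\eta/2$ of this value.

Partition the unit sphere, up to a null set, into finitely many antipodal pairs of cells $R,-R$ of diameter at most $\eta/4$. Choose $v_R\in R$ with $v_{-R}=-v_R$, and take $v_0$ orthogonal to $\mathbb R^d$. For an integer $K\ge1/\eta$, introduce literals $\ell_{R,1},\dots,\ell_{R,K}$ with vector $v_R$, where $\ell_{-R,i}=\neg\ell_{R,i}$.

Let $R,R'$ be the cells containing the directions of $g,g'$, and let $i,j,k$ be independent uniform indices. Draw the clause

$$\ell_{R,i}\vee\ell_{-R,j}\quad\text{with probability }1-p,\qquad \ell_{R,i}\vee\ell_{R,j}\vee\ell_{R',k}\quad\text{with probability }p.$$

Condition on $i\ne j$ and $-1<v_R\cdot v_{R'}\le-1/2$, which excludes an event of probability at most $2\eta$. Every remaining clause has distinct variables and satisfies (2) or (3) exactly. Approximating the probabilities by rationals and repeating clauses produces a $(2+p)$-SAT formula with a feasible gap relaxation. Its clause distribution is within $O(\eta)$ of the unconditioned one in total variation.

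Given an assignment with values $\pm1$, let $f(g)$ be the average of the values of $\ell_{R,1},\dots,\ell_{R,K}$. Then $f$ is odd and $|f|\le1$. Put $N=\mathbb Ef^2$. Up to $O(\eta)$, the fraction of violated clauses is

$$(1-p)\frac{1-N}4+p\,\frac{1+N+2\,\mathbb E[f(g)f(g')]}8.$$

Let $\lambda$ be the norm of the linear part of the Hermite expansion of $f$. Only odd degrees occur in this expansion, so

$$\mathbb E[f(g)f(g')]\ge-\frac{\lambda^2}2-\frac{N-\lambda^2}8-O(\eta).$$

The satisfied fraction is therefore at most

$$\frac34+\frac p8+A\Big(\frac{\lambda^2}q-N\Big)+O(\eta).$$

If $\lambda=0$ we are done, since the supremum in the statement is positive. Otherwise write the linear part as $\lambda Z$ and put $s=q/\lambda$. The pointwise inequality $(sf-Z)^2\ge(|Z|-s)_+^2$ gives $s^2N-2q+1\ge T(s)$. Thus

$$\frac{\lambda^2}q-N\le\frac{1-q-T(s)}{s^2}.$$

Letting $\eta\to0$ completes the proof. ∎

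At $p=7/8$ we have $A=13/256$ and $q=13/21$. The function $T$ is convex, with $T(0.9)=0.18734\ldots$ and $T'(0.9)=-0.40172\ldots$. Its tangent gives $T(s)\ge0.5488-0.402s$, and so

$$1-q-T(s)\le0.402s-0.1678\le0.241s^2.$$

It follows that

$$G(7/8)\le\frac{55}{64}+0.241\cdot\frac{13}{256}<0.8717.\tag{14}$$

### 5.3. Comparison with the guarantees

The eight 3-clauses on three variables are feasible with orthonormal vectors, so $G(1)\le7/8$. Let $U$ be the piecewise linear function through the points

$$(0,1),\quad\big(\tfrac1{22},\tfrac{21}{22}\big),\quad\big(\tfrac16,\tfrac{11}{12}\big),\quad\big(\tfrac78,0.8717\big),\quad\big(1,\tfrac78\big).$$

**Theorem 5.3.** *The best possible guarantee $G$ of definition 2.1 has the following properties.*

*(i) $L(p)\le G(p)\le U(p)<L(p)+0.05$ for all $p$. In particular, $G(7/8)<7/8$.*

*(ii) $G(p)=1-p$ for $p\le1/22$, whereas $G(p)>1-p$ for $p>1/13$.*

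*(iii) As $\varepsilon=1-p$ tends to zero,*

$$G(p)=\frac34+\frac p8+(1+o(1))\,\frac{\varepsilon}{8\ln(1/\varepsilon)},$$

*and truncated linear rounding attains this asymptotic value.*

*Proof.* (i) The lower bound is theorem 4.7. The bound $G\le U$ follows from (12)–(14) and convexity of $G$.

To compare $U$ with $L$, split $[0,1]$ at $1/9$, $0.27$, $0.34$ and $0.46$. On the five intervals use, in order, the deterministic row of table 1 and the rows $\alpha=\sqrt3$, $c=0.9$, $c=0.8$ and $c=0.7$. Since $U$ is convex, it is enough to compare at the endpoints. The largest difference there is less than $0.0497$.

(ii) We have $U(p)=1-p$ on $[0,1/22]$. The remaining statements follow from theorem 4.7.

(iii) In lemma 5.2 we have $1-q=8\varepsilon/(3p)$ and $A(1-q)\le\varepsilon/4$. The function $T$ is decreasing, and $\ln T(s)\sim-s^2/2$ as $s\to\infty$. Thus $1-q-T(s)$ is positive only if $s^2\ge(2-o(1))\ln(1/\varepsilon)$. This gives the upper bound.

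For the lower bound use the scheme of section 3.4. Its three probabilities are chosen so that

$$\mathbb E\,t_i=\tau y_i,\qquad\mathbb E[t_it_j]=\tau(w_i\cdot w_j+y_iy_j)=\tau X_{ij},\qquad\mathbb E[t_1t_2t_3]=0.$$

For a 2-clause and a 3-clause respectively, (2) and (3) then give

$$\mathbb E\prod_{i=1}^2\frac{1-t_i}2=\frac{1-\tau}4,\qquad\mathbb E\prod_{i=1}^3\frac{1-t_i}2\le\frac18.$$

The probabilities of violation are the same expressions with $\bar t_i$ in place of $t_i$. Fix $r>1$. The Gaussian tail gives

$$\mathbb E|t_i-\bar t_i|^r\le\mathbb E(\sigma|Z|-1)_+^r=O_r\big(e^{-1/(2\sigma^2)}\big).$$

All moments of the $t_i$ are bounded uniformly, since $\sigma\le1$. By Hölder's inequality, truncation changes each of the two expectations by $O_r(e^{-1/(2r\sigma^2)})$.

Choose $\sigma^2=1/(2r^2\ln(1/\varepsilon))$. The error is then $O_r(\varepsilon^r)$, and $\tau\sim\sigma^2$. The expected fraction of satisfied clauses is at least

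$$\frac34+\frac p8+\frac{\varepsilon\tau}4-O_r(\varepsilon^r)=\frac34+\frac p8+(1-o(1))\frac{\varepsilon}{8r^2\ln(1/\varepsilon)}.$$

Letting $r$ decrease to $1$ sufficiently slowly finishes the proof. ∎

*Table 2. The bounds at selected values of $p$, rounded to three decimals.*

| $p$ | 0.1 | 0.2 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| guarantee (1) | 0.900 | 0.871 | 0.851 | 0.809 | 0.768 | 0.727 |
| random assignment | 0.763 | 0.775 | 0.788 | 0.813 | 0.838 | 0.863 |
| new guarantee $L(p)$ | 0.913 | 0.883 | 0.861 | 0.847 | 0.847 | 0.863 |
| upper bound $U(p)$ | 0.938 | 0.915 | 0.908 | 0.896 | 0.883 | 0.872 |

## 6. Conclusions and future research

Feasibility of the gap relaxation guarantees more than a fraction $0.846$ of the clauses for every mixture of 2-clauses and 3-clauses. The largest constant valid for all $p$ lies between $0.8461$ and $0.8717$, so it is strictly below $7/8$.

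We have not determined $G(p)$ exactly for $1/22<p<1$. The point beyond which $1-p$ can be improved lies between $1/22$ and $1/13$, and it would be interesting to locate it. Proposition 4.6 shows that a better analysis of a single 3-clause under outward rotation is impossible. A natural next step is to apply stretching and outward rotation together.
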